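# By How Much Can Dynamic Helper Selection Beat Stationary Helper Selection at Minimum Storage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regenerating code stores a file on $n$ nodes so that any $k$ of them recover it, and rebuilds a failed node from $d$ helpers. The helper sets may be fixed in advance (*stationary* selection) or may depend on the failure history (*dynamic* selection). We compare the two classes at the minimum-storage point, under functional repair with single failures, equal downloads from the helpers, and all surviving nodes available.

The two classes have the same minimum storage, but their optimal repair-bandwidths can differ polynomially. For an explicit infinite family of parameters, every stationary scheme must download the entire content of each helper, while a dynamic scheme downloads less than a fraction $8/\sqrt n$ of it. Conversely, for every $(n,k,d)$ the ratio of the two optimal bandwidths is at most $400\sqrt{k\ln n}$. The largest ratio on $n$ nodes is $n^{1/2+o(1)}$.

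The gain comes from a new *reservation scheme*, which is exactly optimal in a high-rate range of parameters. For $d$ proportional to $n$, we also exhibit thresholds in $k$ past which stationary schemes save only a constant factor. Just past these thresholds, outside a window of width $O(\sqrt{n\ln n})$, the reservation scheme is optimal up to constant factors. Its performance is attained by linear codes over a fixed finite field, for an unlimited number of repairs.

## I. Introduction

A distributed storage system has to replace failed nodes continually, and the resulting traffic is one of its main costs. Regenerating codes [4] reduce this traffic by letting the *newcomer* download only part of the data of each *helper*. Locally repairable codes (LRCs) [6], [7] instead reduce the number of helpers, each of which is read in full. Ahmad and Wang [1] and Hollmann [5] joined the two settings by allowing the newcomer of a regenerating code to choose its helpers.

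Reference [1] determines when such a choice improves on blind repair, and it leaves the design of the optimal rule open. The difficulty is that the best helpers may depend on the whole failure history. Yet every scheme proposed in [1] is stationary, and the later version [2] finds no clear advantage for dynamic selection under single failures. This raises two questions. Can the history be worth a substantial amount of bandwidth? If so, how much can it be worth?

To see how history can matter, take $(n,k,d)=(28,26,21)$. The smallest possible storage per node turns out to be $\alpha=\mathcal M/25$, where $\mathcal M$ is the file size. In a stationary scheme each node permanently avoids 6 other nodes. These avoided sets contain $28\binom62=420$ pairs in total, while only $\binom{28}2=378$ pairs exist. Hence two nodes $y$ and $x$ avoid a common pair.

Let $y$ fail, then let $x$ fail, and try to recover the file without that pair. The new $x$ contributes nothing, because all its helpers are already being read. The new $y$ contributes at most the amount $\beta$ that it received from the old $x$. Thus $24\alpha+\beta\ge25\alpha$, and every helper must send everything it stores.

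A dynamic scheme can escape this argument, because only *recently* repaired nodes need to avoid different sets. Split the nodes into four blocks of seven, and let each newcomer reserve a block to avoid. The reservation expires when its owner fails or when two of the owner's helpers have failed. We will see that a block is always free and that $\beta=\alpha/2$ suffices.

This paper shows that the saving grows polynomially with the size of the network, and determines its worst-case exponent. At minimum storage, in the model of [1], dynamic selection can reduce the repair-bandwidth by a factor of order $\sqrt n$, and it never reduces it by more than a factor of order $\sqrt{n\ln n}$. The codes that attain the gain meet the Singleton-type bound for LRCs with equality.

## II. Problem Statement

### A. Dynamic and Stationary Helper Selection

We use the model of [1], with $1\le k\le n$ and $1\le d\le n-1$. At any time there is one *active* node for each *index* in $[n]=\{1,\dots,n\}$, and it stores an amount $\alpha$. In each step one active node fails. A newcomer with the same index then downloads $\beta$ from each of $d$ surviving nodes. The repair-bandwidth is $\gamma=d\beta$.

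Repair is functional, so the newcomer need not store what the failed node stored. Any $k$ active nodes must always determine the file. Time $t$ is the moment after the $t$-th repair.

We regard a newcomer $x$ as a new node and write $H(x)$ for the set of its $d$ helper nodes. Its *repair group* is the set of the $d+1$ indices of $x$ and its helpers.

A *dynamic* scheme chooses the helpers as an arbitrary function of the failures so far. A *stationary* scheme is the special case in which index $v$ always uses the same set $D_v$ of helper indices. An exact-repair code can always be operated as a stationary scheme, since the stored data never change.

We write $(z)^+=\max(z,0)$ and
$$b=d+1,\qquad m=n-b,\qquad \delta=b/n,\qquad \mu=1-\delta .$$

### B. Information Flow Graphs

In the information flow graph of [4], each node has an input vertex and an output vertex, joined by an edge of capacity $\alpha$. The source feeds the initial nodes through edges of infinite capacity. Each helper feeds a newcomer through an edge of capacity $\beta$.

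Describe a cut by the set $X$ of nodes whose output vertices lie on the sink side, and place the input vertices optimally. The min-cut from the source to a set $S$ of active nodes is then
$$f(S)=\min_{X\supseteq S}\sum_{x\in X}w_X(x),\qquad
w_X(x)=\begin{cases}\alpha,&x\text{ initial},\\ \min(\alpha,\ \beta|H(x)\setminus X|),&x\text{ a newcomer}.\end{cases}\tag{1}$$
The set $X$ may contain failed nodes. We call the sum in (1) the *cost* of $X$.

For a scheme $A$, let $C_A(\alpha,\beta)$ be the minimum of $f(S)$ over all failure histories and all sets $S$ of $k$ active nodes. Every code that follows $A$, linear or not, satisfies $\mathcal M\le C_A(\alpha,\beta)$ [1], [4]. Section VI shows that, for integer parameters, this condition is also sufficient.

A repair leaves $f$ unchanged on sets of survivors. If $x$ is the newcomer and $S$ is a set of survivors, then adding $x$ to a minimizer in (1) gives
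$$f(S\cup\{x\})\le\min\Big\{f(S)+\alpha,\ \min_{T\subseteq H(x)}\big(f(S\cup T)+\beta|H(x)\setminus T|\big)\Big\}.\tag{2}$$

The following formula extends [1, Proposition 3] to all stationary schemes. It is proved in Appendix A.

**Lemma 1.** For a stationary scheme $A$,
$$C_A(\alpha,\beta)=\min_{v_1,\dots,v_k}\ \sum_{i=1}^k\min\big(\alpha,\ \beta|D_{v_i}\setminus\{v_1,\dots,v_{i-1}\}|\big),\tag{3}$$
where the minimum is over sequences of $k$ distinct indices.

### C. The Minimum-Storage Point

By (1), raising $\beta$ above $\alpha$ has no effect. The smallest storage of any scheme is therefore $\alpha=\mathcal M/K$, where $K=\max_AC_A(1,1)$ is a positive integer. The next lemma is proved in Appendix B.

**Lemma 2.** The maximum defining $K$ is attained by a stationary scheme. If $k\le d$, then $K=k$. In general,
$$\lfloor k/b\rfloor\le k-K\le\lfloor k/b\rfloor+1 .$$

Say that $A$ *supports* $(g,s)$ if $C_A(s,1)\ge(k-g)s$. This is the cut condition for $\alpha=\mathcal M/(k-g)$ and $\beta=\alpha/s$. If some scheme supports $(g,s)$ with $s\ge1$, then $K\ge k-g$.

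Let $s_D$ be the supremum of all $s$ for which a dynamic scheme supports $(k-K,s)$. Define $s_S$ in the same way for stationary schemes. By Lemma 2, $s_D\ge s_S\ge1$. The optimal repair-bandwidths at the common minimum storage $\alpha=\mathcal M/K$ are
$$\gamma_D=d\alpha/s_D,\qquad\gamma_S=d\alpha/s_S .$$
Our subject is the ratio $\gamma_S/\gamma_D=s_D/s_S$. The value $s_S=1$ means that stationary repair has to read every helper in full.

### D. Comparison to Earlier Work

The closest result is that of Ahmad and Wang [3]. They show that dynamic selection strictly beats stationary selection for $(n,k,d)=(5,3,2)$ and $(5,4,2)$, when one surviving node may be unavailable during a repair. Here all survivors are available and the gain is unbounded. Hollmann [5] describes helper selection as a game on the information flow graph and bounds the coding rate for $\alpha=\beta$, for $\alpha=d\beta$, and for $d=2$.

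In our notation, the Singleton-type bound for LRCs [6], [7] reads $k\ge K+\lceil K/d\rceil-1$. It can be met to within one [11], and the inequalities of Lemma 2 are the cut versions of these facts. Wang and Zhang [10] study the exact optimum through the sizes of unions of repair groups. Such unions also govern the bandwidth in this paper. References [8] and [9] lower the bandwidth of LRCs by placing regenerating codes inside local groups with extra redundancy. We keep both the number of helpers and the minimum storage fixed.

Several tools are borrowed. Lemma 1 uses the cut argument of [4]. Lemma 3 is an averaging argument whose first case is Johnson's bound [12]. The code construction maintains finitely many rank conditions, as do the infinite-horizon constructions in [13] and [14].

## III. Preview of the Results

All four examples are at minimum storage.

*Result 1:* For $(n,k,d)=(28,26,21)$, the best stationary scheme has $\beta=\alpha$ and the best dynamic scheme has $\beta=\alpha/2$.

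*Result 2:* For $(n,k,d)=(216,212,189)$, the two optimal values are $\beta=\alpha$ and $\beta=\alpha/4$. Every positive integer occurs as an exact ratio in this way.

*Result 3:* For $(n,k,d)=(4032,3056,2048)$, stationary schemes need $\beta=\alpha$, while a dynamic scheme works with $\beta=\alpha/8$. Along this family the ratio grows like $\sqrt n$ and the rate tends to $3/4$.

*Result 4:* Let $d+1=n/2$ and let $n$ grow. For $k=\lfloor 3n/4-n^{2/3}\rfloor$, both classes have optimal $\beta=\Theta(\alpha/n^{2/3})$. For $k=\lfloor 3n/4+n^{2/3}\rfloor$, stationary schemes need $\beta=\alpha$, and the dynamic optimum is $\beta=(8+o(1))\alpha/n^{1/3}$.

## IV. The Main Results

### A. How Large Can the Gain Be?

**Proposition 1.** Let $q\ge16$ be a power of two, and let
$$(n,k,d)=\Big(q(q-1),\ \frac{q(3q-1)}4,\ \frac{q^2}2\Big).$$
Then $K=k-1$, $s_S=1$, and $s_D\ge q/8>\sqrt n/8$.

In a high-rate range, the optimum over all dynamic schemes can be found exactly.

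**Proposition 2.** Put $u=n-k$, and suppose that $1\le u<m$ and $2u(m+1)\le n$. Then $K=k-1$ and $s_D=u$. If in addition
$$m(m-1)>(n-k-1)(n-1),\tag{4}$$
then $s_S=1$, so that $\gamma_S/\gamma_D=n-k$.

Both propositions are proved in Section V-D.

### B. The Reservation Scheme

The scheme is specified by a *library* $P_1,\dots,P_N$ of $d$-subsets of $[n]$ and by an integer $r\ge1$. Initially no library set is reserved. When the node of index $v$ fails, the scheme takes three steps.

1. It cancels every reservation whose owner has failed, and every reservation whose owner now has at least $r$ failed helpers.
2. The newcomer reserves the first unreserved library set $P_a$.
3. The newcomer uses $P_a$ as its set of helper indices. If $v\in P_a$, it replaces $v$ by any index outside $P_a$.

The repair group of the newcomer always contains $P_a$. We call the scheme *nonblocking* if step 2 is always possible.

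The idea is that a node with many failed helpers no longer creates a small cut, so its helper set can be reused. A stationary scheme must keep $n$ repair groups far apart. The reservation scheme has to do this for only $N$ sets, and $N$ can be much smaller than $n$.

### C. Can the Gain Be Larger?

Proposition 1 is optimal up to a factor of order $\sqrt{\ln n}$.

**Proposition 3.** For every $(n,k,d)$,
$$\gamma_S/\gamma_D\le400\sqrt{k\ln n}.$$

The proof is in Section V-E.

### D. Where Does the Gain Occur?

For an integer $g$ with $1\le g<k$, put
$$Q=n(1-\mu^{g+1}),\qquad\sigma=Q-k .$$
Here $Q$ is the expected size of the union of $g+1$ independent random $b$-subsets of $[n]$. The behavior of the two classes changes when $k$ crosses $Q$.

**Proposition 4.** Fix an integer $g\ge1$ and a closed interval $I\subset\big(0,\frac2{g(g+1)}\big)$. There are constants $c,C>0$ such that the following holds for all large $n$, whenever $\delta\in I$ and $|\sigma|\le cn$. We have $K=k-g$, and:

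(i) If $\sigma\ge C\sqrt{n\ln n}$, then $s_S=\Theta(\sigma)$ and $s_D=\Theta(\sigma)$.

(ii) If $|\sigma|\le C\sqrt{n\ln n}$, then $s_D=\Omega(\sqrt{n/\ln n})$ and $s_D=O(\sqrt{n\ln n})$.

(iii) If $\sigma\le-C\sqrt{n\ln n}$, then $s_S\le\binom{g+1}2$ and $s_D=\Theta(n/|\sigma|)$.

(iv) If $g=1$, $\sigma<0$, $|\sigma|/\sqrt{n\ln n}\to\infty$ and $|\sigma|=o(n/\ln n)$, then
$$s_D=(1+o(1))\,\delta^2(1-\delta)\,\frac n{|\sigma|}.$$

All constants depend only on $g$ and $I$.

The proof is in Section V-F. The lower bounds on $s_D$ in (ii)–(iv) come from reservation schemes. Since $g$ is arbitrary, polynomial gains occur even when $d$ is an arbitrarily small fixed fraction of $k$.

**Corollary 1.** For all large $n$, the maximum of $\gamma_S/\gamma_D$ over $k$ and $d$ is $\Omega(\sqrt{n/\ln n})$ and $O(\sqrt{n\ln n})$.

*Proof.* The upper bound is Proposition 3. For the lower bound, apply Proposition 4(iii) with $g=1$, $b=\lfloor n/2\rfloor$ and $k=\lceil Q+C\sqrt{n\ln n}\rceil$. ∎

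*Remark 1.* In Propositions 1, 2 and 4 we have $K=k-g$ with $gb<k<(g+1)b$, where $g=1$ in the first two. Hence $\lceil K/d\rceil=g+1$, and the Singleton-type bound holds with equality.

*Remark 2.* Equal downloads are part of the model. If helpers may send unequal amounts, our converse bounds hold with $\beta$ equal to the largest amount sent. In that wider model the results compare the peak load on a helper. They do not compare total traffic.

## V. Some Major Proofs

In this section $\beta=1$ and $\alpha=s$. In Lemmas 3–7, $g$ is any integer with $1\le g<k$.

We need one tail bound. Call a random variable $Z$ *$\eta$-tame* if $\mathbb Ee^{\theta Z}\le e^{\eta\theta^2}$ for all $|\theta|\le1$. For $\ell>0$, Markov's inequality with $\theta=\min(1,\sqrt{\ell/\eta})$ gives
$$\Pr\big(Z\ge2\sqrt{\eta\ell}+\ell\big)\le e^{-\ell},\tag{5}$$
and the same holds for $-Z$.

If $Y$ is binomial with mean at most $\eta$, then $Y-\mathbb EY$ is $\eta$-tame, because $\mathbb Ee^{\theta Y}\le\exp((e^\theta-1)\mathbb EY)$. The same is true for hypergeometric $Y$. Indeed, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [15, Theorem 4].

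### A. Converse Bounds

For $L>g$, define
$$\varepsilon_L=\binom{g+1}2\frac{b\mu}{L-g},\qquad h(L)=\delta L+2\sqrt{\delta L\ln(2L)}+\ln(2L).$$

**Lemma 3.** In any list of $L>g$ subsets of $[n]$ of size $b$, some $g+1$ entries have a union of size at most $Q+\varepsilon_L$.

*Proof.* Choose $g+1$ distinct entries at random. An index that lies in a fraction $p$ of the entries is left uncovered with probability
$$\prod_{i=0}^g\Big(1-p-\frac{ip}{L-i}\Big)^+\ \ge\ (1-p)^{g+1}-\binom{g+1}2\frac{p(1-p)}{L-g}.$$
The right side is convex in $p\in[0,1]$, and the average of $p$ over the indices is $\delta$. So the expected number of uncovered indices is at least $n\mu^{g+1}-\varepsilon_L$. ∎

**Lemma 4.** Suppose that $A$ supports $(g,s)$.

(a) If $A$ is stationary and $\sigma+\varepsilon_n<1$, then $s\le\binom{g+1}2$.

(b) For arbitrary $A$ and every $L$ with $g<L\le n$,
$$s\le g\,h(L)+\frac{(g+1)d}{k-g}\,(\sigma+\varepsilon_L)^+ .$$

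*Proof.* (a) By Lemma 3, the repair groups of some $g+1$ distinct indices lie in a common $k$-set. Order this set with those indices last. Their terms in (3) are at most $g,g-1,\dots,0$. Hence $(k-g)s\le(k-g-1)s+\binom{g+1}2$.

(b) Fail a uniformly random sequence of $L$ distinct indices. The first $i$ failures determine the helpers of the $i$-th newcomer. Given these failures, for $i<L$, the number of those helpers that fail by time $L$ is hypergeometric, with mean at most $d(L-i)/(n-i)\le\delta L$. By (5) with $\ell=\ln(2L)$, there is a sequence in which no newcomer loses more than $h(L)$ helpers. Fix such a sequence.

By Lemma 3, we can choose $g+1$ of its newcomers whose repair groups have a union $U$ with $|U|\le k+\sigma+\varepsilon_L$. If $|U|\le k$, enlarge $U$ to size $k$.

If $|U|=k+z$ with $z\ge1$, then $U$ contains $k+z-g-1\ge\max(z,k-g)$ indices other than those of the chosen newcomers. These indices have at most $(g+1)d$ incidences with the chosen helper sets. Delete the $z$ of them that have the fewest incidences. This removes at most $z(g+1)d/(k-g)$ incidences.

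Stop the history just after the youngest chosen newcomer is created. Let $S$ be the $k$ active nodes with indices in the adjusted set $U$, and take $X=S$ in (1). A helper of a chosen newcomer lies outside $S$ only if it has failed or its index was deleted. The youngest chosen newcomer has no failed helper. Therefore
$$(k-g)s\le f(S)\le(k-g-1)s+g\,h(L)+\frac{(g+1)d}{k-g}(\sigma+\varepsilon_L)^+ .\qquad∎$$

For $g=1$ we have $Q+\varepsilon_n=n-m(m-1)/(n-1)$. In that case the condition $\sigma+\varepsilon_n<1$ is exactly (4).

### B. A Random Stationary Scheme

**Lemma 5.** Put
$$V=\binom{g+1}2b\delta,\qquad\ell=(g+1)\ln n,\qquad E=2\sqrt{V\ell}+\ell+g+1 .$$
If $\sigma>E$, then some stationary scheme supports $(g,s)$ with $s=(\sigma-E)/(g+1)$.

*Proof.* Choose independent uniform $b$-sets $B_v$ for $v\in[n]$. Fix $g+1$ of them and reveal these one at a time. Let $W_i$ be the number of indices not covered by the first $i$ sets, and let $Y_i$ be the overlap of the $i$-th set with the union of the earlier ones.

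Given the past, $Y_i$ is hypergeometric with mean $\delta(n-W_{i-1})\le(i-1)b\delta$. Let $\xi_i$ be $Y_i$ minus this conditional mean. Then $W_i=W_{i-1}-b+Y_i=\mu W_{i-1}+\xi_i$, so
$$W_{g+1}-n\mu^{g+1}=\sum_{i=1}^{g+1}\mu^{g+1-i}\xi_i .$$
Taking conditional expectations successively shows that this sum is $V$-tame. Since $\binom n{g+1}e^{-\ell}<1$, inequality (5) gives an outcome in which any $g+1$ of the sets cover at least $Q-2\sqrt{V\ell}-\ell$ indices.

If $v\notin B_v$, exchange one element of $B_v$ for $v$. Then put $D_v=B_v\setminus\{v\}$. Any $g+1$ repair groups now cover at least $Q-E=k+(g+1)s$ indices.

If $g+1$ terms of a sum in (3) were smaller than $s$, the corresponding groups would cover fewer than $k+(g+1)s$ indices. So at least $k-g$ terms equal $s$. ∎

### C. Analysis of the Reservation Scheme

For a dynamic scheme, a minimum cut can reach arbitrarily far into the past. The next lemma controls all such cuts by conditions on the active nodes alone.

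For a set $S$ of active nodes and a newcomer $y\in S$, put $c_y(S)=|H(y)\setminus S|$. Failed helpers are included in this count.

**Lemma 6.** (a) Suppose that, at all times and for every set $S$ of at most $k$ active nodes,
$$\sum_{\text{newcomers }y\in S}(s-c_y(S))^+\le s .$$
Then the scheme supports $(1,s)$.

(b) Let $s$ be a positive integer. Suppose that, at all times, every set $S$ of at most $k$ active nodes contains at most $g$ newcomers $y$ with $c_y(S)<s+2g-2$. Then the scheme supports $(g,s)$.

*Proof.* Let $X$ contain $k$ active nodes at the end of some history. Let $S_t$ be the set of nodes of $X$ that are active at time $t$, and let $\tau$ be the first time with $|S_\tau|\ge k$. If $\tau=0$, then $X$ costs at least $ks$. Otherwise $|S_\tau|=k$, and we consider only times up to $\tau$.

Let $F$ be the number of nodes of $X$ that fail by time $\tau$. Then exactly $k+F$ nodes of $X$ have appeared by that time. A newcomer $y\in X$ created at time $t$ costs $s-e_y$, where
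$$e_y=(s-|H(y)\setminus X|)^+=(s-c_y(S_t))^+ .$$
So $X$ costs at least $(k+F)s-\sum_ye_y$. It suffices to prove
$$\sum_ye_y\le(g+F)s,\tag{6}$$
with $g=1$ in part (a). Note that while $y$ is active, $c_y(S_t)$ increases by one whenever a helper of $y$ that belongs to $X$ fails, and otherwise does not change.

(a) Let $\Phi_t$ be the sum in the hypothesis for $S=S_t$. Then $\Phi_0=0$ and $\Phi_t\le s$. Let $e(t)=e_y$ if the $t$-th newcomer $y$ is in $X$, and let $e(t)=0$ otherwise.

If the node failing in step $t$ is not in $X$, then $e(t)=\Phi_t-\Phi_{t-1}$. If it is in $X$, then $e(t)\le\Phi_t\le\Phi_t-\Phi_{t-1}+s$. Summing over $t$ gives (6).

(b) Call $y$ *cheap* if $e_y>0$. Since $e_y\le s$, it suffices to show that at most $g+F$ nodes are cheap.

Call a cheap node *open* from its creation for as long as it is active and $c_y(S_t)<s+2g-2$. By hypothesis, at most $g$ nodes are open at any time. Write $F=F_1+F_2$, where $F_1$ counts the nodes that are open just before they fail.

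At most $g$ cheap nodes are open at time $\tau$, and $F_1$ cheap nodes fail while open. Consider any other cheap node $y$. Its count $c_y$ rose from at most $s-1$ to $s+2g-2$. So at least $2g-1$ of its helpers in $X$ failed while $y$ was open.

A helper that was itself open when it failed was already open when $y$ was created. There are at most $g-1$ such helpers, because $y$ was open at that time too. Hence at least $g$ of these failures are counted in $F_2$. Assign $g$ of them to $y$.

A failure is assigned only to nodes that were open just before it, so it is assigned at most $g$ times. Thus there are at most $F_2$ such nodes $y$, and at most $g+F_1+F_2$ cheap nodes in all. ∎

We will use the following property of a nonblocking reservation scheme:

> (R) Let $S$ be a set of active nodes, and let $W$ be the set of indices not occurring in $S$. The newcomers $y\in S$ with $c_y(S)<r$ hold reservations of distinct library entries. If such a $y$ holds $P_a$, then $c_y(S)\ge|P_a\cap W|$.

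Indeed, such a node is active and has fewer than $r$ failed helpers, so its reservation is still in force. Its repair group contains $P_a$, and its own index is not in $W$.

**Lemma 7.** A reservation scheme is nonblocking under either of the following conditions.

(a) Every index lies in at least $\rho$ library sets, where $\rho$ is an integer with $\rho(\rho+1)/2>N(r-1)$.

(b) For some $N_0$ with $1\le N_0<N$, any $N_0$ library sets and any $N-N_0$ indices have more than $N_0(r-1)$ incidences.

Moreover, let $s$ be a positive integer and $r=s+2g-2$. If the scheme is nonblocking and any $g+1$ library sets cover at least $k+(g+1)r$ indices, then it supports $(g,s)$.

*Proof.* Suppose that some index $v_{N+1}$ fails and that all sets remain reserved after step 1. Let their owners be $y_1,\dots,y_N$, oldest first, with indices $v_1,\dots,v_N$. Renumber the library so that $y_i$ holds $P_i$. The indices $v_1,\dots,v_{N+1}$ are distinct.

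If $j>i$ and $v_j\in P_i$, then the helper of $y_i$ with index $v_j$ has failed. Consequently
$$|P_i\cap\{v_{i+1},\dots,v_{N+1}\}|\le r-1\qquad(1\le i\le N).\tag{7}$$

Under (a), for $0\le j<\rho$, the index $v_{N+1-j}$ lies in at least $\rho-j$ of the sets $P_1,\dots,P_{N-j}$. The left sides of (7) therefore sum to at least $\rho(\rho+1)/2$, a contradiction. Under (b), the sets $P_1,\dots,P_{N_0}$ and the indices $v_{N_0+1},\dots,v_N$ contradict (7).

For the last statement, suppose that a set $S$ of at most $k$ active nodes contains $g+1$ newcomers with $c_y(S)<r$. By (R), their library sets cover fewer than $k+(g+1)r$ indices, which is excluded. So Lemma 6(b) applies. ∎

### D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Label the indices by the $q-1$ nonzero vectors of a binary vector space with $q$ elements, using each label $q$ times. For each nonzero vector $a$, let $P_a$ consist of the indices whose label $v$ satisfies $a\cdot v=1$.

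There are $N=q-1$ library sets, each of size $q^2/2=d$. Every index lies in $\rho=q/2$ of them. Take $r=s=q/8$. Then
$$\frac{\rho(\rho+1)}2=\frac{q(q+2)}8>N(r-1).$$
Any two library sets cover $3q^2/4=k+2r$ indices. By Lemma 7 the scheme supports $(1,q/8)$. Since $k>b$, Lemma 2 gives $K\le k-1$. Hence $K=k-1$ and $s_D\ge q/8$.

Here $m=q(q-2)/2-1$ and $n-k=q(q-3)/4$. Expanding gives
$$m(m-1)-(n-k-1)(n-1)=\frac{5q}4+1>0 .$$
So (4) holds, and Lemma 4(a) gives $s_S=1$. ∎

*Proof of Proposition 2.* Choose $N=2u$ disjoint blocks of $m+1$ indices each. Use their complements as the library, with $r=u$. Every index lies in at least $\rho=2u-1$ library sets, and $u(2u-1)>2u(u-1)$. By Lemma 7(a) the scheme is nonblocking.

Let $S$ have at most $k$ active nodes, so that the set $W$ in (R) has at least $u$ elements. Suppose that exactly $j\ge1$ newcomers in $S$ have $c_y(S)<u$. If such a node has reserved the complement of the block $Z_y$, then $c_y(S)\ge|W|-|W\cap Z_y|$. These blocks are disjoint, so
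$$\sum_y(u-c_y(S))^+\le j(u-|W|)+|W|\le u .$$
By Lemma 6(a) the scheme supports $(1,u)$. Since $u<m$, we have $k>b$. Hence $K=k-1$ and $s_D\ge u$.

Now let any scheme support $(1,s)$. Fail an index and call the newcomer $y$. Then fail an index outside the repair group of $y$, and call the newcomer $x$. The repair group of $x$ misses $m\ge u+1$ indices. Choose $u$ of them other than the index of $y$, and let $S$ consist of the active nodes at the remaining $k$ indices.

All helpers of $x$ lie in $S$. All helpers of $y$ are active, so at most $u$ of them lie outside $S$. Thus $(k-1)s\le f(S)\le(k-2)s+u$, which gives $s_D\le u$.

The claim about $s_S$ follows from Lemma 4(a). ∎

### E. Proof of Proposition 3

Put $g=k-K$ and $\Lambda=\sqrt{k\ln n}$.

Suppose first that $k\le d$, so that $g=0$. By (3), $s_S\ge d-k+1$. A newcomer together with $k-1$ of its helpers costs at most $(k-1)s+d-k+1$, so $s_D\le d-k+1$. The ratio is 1.

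Now let $k\ge b$, so that $g\ge1$. Lemma 2 gives
$$(g-1)b\le k,\qquad gb\le2k,\qquad K\ge\max(1,k/2-1)\ge k/4 .$$
Any $k$ active newcomers cost at most $kd$, so $s_D\le kd/K\le4d$. This proves the claim when $b\le100\Lambda$.

Assume from now on that $b>100\Lambda$. Then $\ln n>1$, and $g\le2k/b$ implies
$$g\ln n\le\Lambda/50,\qquad g\delta\le2,\qquad\frac{(g+1)d}{k-g}\le\frac{4k}{k-g}\le5 .$$
Let $V$ be as in Lemma 5. For $0\le i\le g$ we have $\mu^i\le(1+i\delta)^{-1}\le1-i\delta/3$. Since $Q=b\sum_{i=0}^g\mu^i$, it follows that
$$\sigma\le(g+1)b-V/3-k\le2b-V/3 .\tag{8}$$

*The dynamic bound.* Take $L=g+\lceil\Lambda/(g\delta)\rceil$. Both $g+1$ and $\Lambda/(g\delta)$ are less than $n/100$, so $L\le n$. Also $\delta L\le\Lambda/g+3$ and $h(L)\le2\delta L+4\ln n$. Hence
$$g\,h(L)\le3\Lambda,\qquad\varepsilon_L\le Vg/\Lambda .$$

If $V\ge12b$, then (8) and $g/\Lambda\le1/6$ give $\sigma+\varepsilon_L\le0$. If $V<12b$, then $\varepsilon_L\le24k/\Lambda\le24\Lambda$. In either case Lemma 4(b) yields
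$$s_D\le5\sigma^++123\Lambda .\tag{9}$$
If $\sigma\le22\Lambda$, then $s_D/s_S\le s_D\le233\Lambda$, and we are done.

*The stationary bound.* Let $\sigma>22\Lambda$. By (8), $V<6b$. In Lemma 5 we then have $V\ell\le12gb\ln n\le24\Lambda^2$ and $\ell+g+1\le4g\ln n$. Thus $E\le11\Lambda\le\sigma/2$, and so $s_S\ge\sigma/(4g)$.

By (9), $s_D\le11\sigma$. Therefore $s_D/s_S\le44g\le\Lambda$. ∎

### F. Proof of Proposition 4

We have $Q\ge(g+1)b-\binom{g+1}2\delta b$, and $\binom{g+1}2\delta$ is bounded away from 1 from below on $I$. So $k>gb$ when $c$ is small. By Lemma 2, $K\le k-g$. The library constructed next supports $(g,s)$ with $s\ge1$, and this gives $K=k-g$.

*Step 1: A random library.* Fix $0<\epsilon<1/4$, and put
$$\Delta=\max\big(-\sigma,\ C\sqrt{n\ln n}\big),\qquad\kappa=\binom{g+1}2\delta\mu^g,\qquad N=\Big\lfloor\frac{(1-\epsilon)\kappa n}\Delta\Big\rfloor .$$
Then $N=o(\sqrt n)$. By taking $c$ small, we may assume that $N$ exceeds any prescribed constant.

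Let $\delta'=\delta-4\sqrt{(\ln n)/n}$. Independently, each index draws an integer $\nu\in\{\lfloor\delta'N\rfloor,\lceil\delta'N\rceil\}$ with mean $\delta'N$. It then joins $\nu$ of the $N$ sets, chosen uniformly at random.

The size of each set is binomial with mean $\delta'n$. By (5) with $\ell=\ln n$, all sizes are at most $d$ with probability $1-o(1)$.

An index misses $g+1$ specified sets with probability $\mathbb E\prod_{i=0}^g\big(1-\frac\nu{N-i}\big)$. With $p=\nu/N$, the product equals
$$(1-p)^{g+1}-\binom{g+1}2\frac{p(1-p)^g}N+O(N^{-2}).$$
Since $\mathbb Ep=\delta'$ and $|p-\delta'|\le1/N$, its expectation is
$$\mu^{g+1}-\frac\kappa N+O\Big(N^{-2}+\sqrt{(\ln n)/n}\Big).$$
Apply (5) with $\ell=(g+1)\ln n$ and take a union bound. With probability $1-o(1)$, any $g+1$ sets cover at least
$$Q+\frac{\kappa n}N-O\Big(\frac n{N^2}+\sqrt{n\ln n}\Big)$$
indices.

Now $\kappa n/N\ge(1+\epsilon)\Delta$. The error term is $O((c+1/C)\Delta)$, and $N=o(\Delta)$. So for small $c$ and large $C$, any $g+1$ sets cover at least
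$$Q+\Delta+(g+1)N\ \ge\ k+(g+1)N\tag{10}$$
indices. Finally, enlarge every set arbitrarily to size $d$. This decreases no union and no incidence count.

*Step 2: Parts (i)–(iii).* Take $\epsilon=1/8$. Every index lies in at least $\delta N/2$ library sets. By Lemma 7(a), the scheme is nonblocking with $r=\lfloor\delta^2N/8\rfloor$. By (10) and Lemma 7, it supports $(g,s)$ with
$$s=r-2g+2=\Omega(n/\Delta),\qquad s\ge1 .$$
This proves $K=k-g$ and the lower bounds in (ii) and (iii).

In Lemma 5 we have $E=O(\sqrt{n\ln n})$. For large $C$, that lemma gives $s_D\ge s_S\ge\sigma/(2g+2)$ in case (i).

The coefficient $(g+1)d/(k-g)$ in Lemma 4(b) is bounded. Taking $L=\lceil\sqrt n\rceil$ gives $s_D=O(\sqrt n+\sigma^+)$, which proves the upper bounds in (i) and (ii).

In case (iii), $\varepsilon_n=O(1)$, so Lemma 4(a) gives $s_S\le\binom{g+1}2$. Next take
$$L=g+\Big\lceil\binom{g+1}2\frac{b\mu}{|\sigma|}\Big\rceil .\tag{11}$$
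Then $L\le n$ and $\sigma+\varepsilon_L\le0$. Lemma 4(b) gives $s_D\le g\,h(L)=O(n/|\sigma|)$.

*Step 3: Part (iv).* Here $g=1$, and the value of $L$ in (11) tends to infinity. Hence
$$s_D\le h(L)=(1+o(1))\,\delta L=(1+o(1))\,\delta^2\mu n/|\sigma| .$$

For the lower bound, Step 1 applies for every fixed $\epsilon$ once $n$ is large. We have $\Delta=|\sigma|$, $\kappa=\delta\mu$ and $N/\ln n\to\infty$. Put $N_0=\lceil\epsilon N\rceil$, and fix $N_0$ sets and $N-N_0$ indices.

Condition on the integers $\nu$. Before enlargement, the number of incidences is a sum of independent hypergeometric variables, with total mean $(\delta+o(1))N_0(N-N_0)$. The centered sum is $N^2$-tame. Apply (5) with $\ell=2N\ln n$, for which the deviation is $o(N^2)$.

There are at most $2^Nn^N$ choices of the sets and the indices. So with probability $1-o(1)$, every choice has at least $(\delta-o(1))N_0(N-N_0)$ incidences. Fix a library with this property and the properties of Step 1.

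By Lemma 7(b), the scheme is nonblocking with $r=\lfloor(1-2\epsilon)\delta N\rfloor$. By (10), it supports $(1,r)$. Therefore
$$s_D\ge(1-2\epsilon)(1-\epsilon)(1-o(1))\,\delta^2\mu n/|\sigma| .$$
Since $\epsilon$ is arbitrary, (iv) follows. ∎

## VI. Linear Codes for the Proposed Schemes

The analysis so far concerns cuts. In [1], the sufficiency of the cut condition for a given scheme is taken as an assumption. We now prove it for integer parameters. This covers all the reservation schemes above, with $(\alpha,\beta,\mathcal M)=(s,1,Ks)$.

**Proposition 5.** Let $\alpha,\beta,\mathcal M$ be positive integers with $C_A(\alpha,\beta)\ge\mathcal M$. Over any finite field with more than $\max(2^n\mathcal M,n\alpha)$ elements, there is a linear functional-repair code that follows $A$ and in which any $k$ active nodes recover the file after any number of repairs.

We use the defect form of Rado's theorem [16, Section 11.2]. Let $E_1,\dots,E_J$ be nonempty finite sets of vectors. The largest dimension spanned by a choice of one vector from each set is
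$$\min_{Y\subseteq[J]}\Big(\dim\operatorname{span}\bigcup_{j\in Y}E_j+J-|Y|\Big).$$

*Proof.* Each node holds $\alpha$ coding vectors in $\mathbb F^{\mathcal M}$. Let $R(S)$ be the dimension spanned by the vectors of the nodes in $S$. We maintain
$$R(S)\ge\min(\mathcal M,f(S))\quad\text{for every set }S\text{ of active nodes}.\tag{12}$$
Initially, $n\alpha$ distinct Vandermonde vectors satisfy (12).

Consider a repair with newcomer $x$, and fix a set $S$ of survivors. Apply Rado's theorem modulo the span of $S$, taking $\beta$ copies of the vector set of each helper. The helpers can send vectors that, together with those of $S$, span a space of dimension
$$\min_{T\subseteq H(x)}\big(R(S\cup T)+\beta|H(x)\setminus T|\big).$$
By keeping at most $\alpha$ of the received vectors, $x$ can make $R(S\cup\{x\})$ equal to the smaller of this number and $R(S)+\alpha$. By (2) and (12), the result is at least $\min(\mathcal M,f(S\cup\{x\}))$.

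Now treat the coefficients used by the helpers and by $x$ as indeterminates. For each $S$, the previous paragraph shows that some minor certifying the required rank is a nonzero polynomial. Its degree is at most $2\mathcal M$.

The product of these minors over the $2^{n-1}$ sets $S$ has degree at most $2^n\mathcal M$, so it is nonzero at some point over $\mathbb F$. These coefficients preserve (12). Sets that do not contain $x$ are unaffected by the repair.

Finally, (12) gives $R(S)=\mathcal M$ whenever $|S|=k$. ∎

## VII. Conclusion

With equal downloads and single failures, the failure history does not lower the minimum storage of a regenerating code. It can lower the repair-bandwidth at that storage by a factor $n^{1/2+o(1)}$, and the exponent $1/2$ cannot be improved. The gain is obtained by reserving helper sets from a small library, a rule that is optimal among all dynamic schemes in the range of Proposition 2 and asymptotically optimal in that of Proposition 4(iv).

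Three questions remain open. A factor of order $\sqrt{\ln n}$ separates Propositions 1 and 3. Proposition 3 concerns only minimum storage, so the ratio could be larger elsewhere on the tradeoff curve. Finally, Proposition 5 uses a field of size exponential in $n$ and does not give explicit coefficients.

## Appendix A: Proof of Lemma 1

Fail $v_1,\dots,v_k$ in this order, and let $X$ consist of the $k$ newcomers. Its cost is the sum in (3). This proves that $C_A$ is at most the right side.

Conversely, let $X$ contain $k$ active nodes. List its nodes from oldest to youngest, ordering the initial nodes arbitrarily. Let $v_1,\dots,v_k$ be the first $k$ distinct indices that occur, and let $x_i$ be the first node of $X$ with index $v_i$.

If $x_i$ is initial, it costs $\alpha$. Otherwise, every helper of $x_i$ that lies in $X$ is older than $x_i$, so its index is among $v_1,\dots,v_{i-1}$. In both cases $w_X(x_i)$ is at least the $i$-th term of (3). ∎

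## Appendix B: Proof of Lemma 2

Let $\alpha=\beta=1$, and take a dynamic scheme with $C_A(1,1)=K$. The function $f$ is integer-valued and nondecreasing, and $0\le f(S)\le|S|$. It is submodular because the capacity of a cut is submodular. So $f$ is the rank function of a matroid on the active nodes.

Call a node *covered* if it lies in a circuit of size at most $b$. If some node is not covered, fail it. This destroys no circuit of size at most $b$. By (2), the newcomer lies in the closure of its helpers, so it is covered. After at most $n$ steps all nodes are covered.

In the resulting matroid, each index $v$ lies in the closure of a set $D_v$ of $d$ other indices. Use these sets as a stationary scheme. A zero term in (3) means that $v_i$ lies in the closure of $v_1,\dots,v_{i-1}$. The sum in (3) is therefore at least the rank of $\{v_1,\dots,v_k\}$, which is at least $K$. So a stationary scheme attains $K$.

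If $k\le d$, no term of (3) can vanish, and $K=k$.

For the lower bound on $k-K$, take any stationary scheme and build a sequence in $\lfloor k/b\rfloor$ rounds. In each round choose an unlisted index $v$, append the unlisted members of $D_v$, and then append $v$. A round adds at most $b$ entries and ends with a zero term. Extending the sequence to length $k$ gives $K\le k-\lfloor k/b\rfloor$.

For the upper bound, cover $[n]$ by $\lfloor n/b\rfloor$ disjoint $b$-sets and at most one further $b$-set. Let each index use, as its repair group, one of these sets that contains it. A set produces a zero term in (3) only if it is contained in the sequence, and then only at its last element. So at most $\lfloor k/b\rfloor+1$ terms vanish. ∎
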